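\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\allowdisplaybreaks[3]

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\begin{document}

\title{\LARGE \bf Convergence and Privacy of Gradient Tracking with Local
Updates: A Short Proof via Increments}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short proof of the convergence and privacy theorems of
Maithripala, Qiu, and Lin for gradient tracking that alternates local updates
with noisy communication. In place of three coupled errors, we follow the
increments of the iterates. They obey a two-step identity that is scalar along
each eigenvector of the mixing matrix, and the triangle inequality then shows
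that they decay geometrically. Privacy follows from two inequalities between
weighted sums. Both theorems are recovered at full strength. The same argument
gives mean-square convergence, a rate and a stepsize range in closed form, and
a smaller privacy budget.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

In distributed optimization, each agent holds one term of a common objective
and exchanges messages only with its neighbors. Gradient tracking solves smooth,
strongly convex problems of this kind at a geometric
rate~\cite{nedic2017,qu2018}. Its communication cost can be lowered by local
updates~\cite{wang2026}, and its messages can be made differentially private by
decaying Laplace noise~\cite{ding2022}. Maithripala, Qiu, and Lin~\cite{mql2026}
combined the two modifications. Their main result has two parts: the iterates
converge geometrically in mean to a random consensus point
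\cite[Theorem~2]{mql2026}, and the infinite communication transcript is
differentially private \cite[Theorem~3]{mql2026}.

Most of the work in~\cite{mql2026}, the only earlier proof known to us, goes
into convergence. In the manner of~\cite{qu2018}, it couples the optimality
error with the disagreements of the states and of the trackers. Because the
limit depends on noise not yet drawn, a lemma on noise tails comes first. Six
one-step estimates are then assembled into two forced $3\times3$ systems, whose
composition is unrolled using the spectral-radius formula. An eigenvalue
perturbation argument shows that admissible stepsizes exist.

These steps can be avoided by proving that the iterates form a Cauchy sequence
and identifying the limit afterwards. We do so by a small-gain argument, written
out in full. Exponentially weighted norms were applied to gradient tracking
in~\cite{nedic2017}, and centering the gradient at the slope $(L+\mu)/2$ is a
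classical loop transformation~\cite{hu2017}. Closest in method is the work of
Tian, Chai, and Xu~\cite{tian2026}, who combine increments, this centering, and
an eigenbasis of the mixing matrix. They use transfer functions and treat
time-invariant gradient tracking, without noise or local updates. The
ingredient added here is a two-step identity for the alternating scheme, simple
enough that the triangle inequality bounds the gain.

The contributions are the following.
\begin{enumerate}
\item We prove convergence from one identity and a scalar estimate
(Lemmas~\ref{lem:identity} and~\ref{lem:gain}). No optimality error,
disagreement error, or noise tail is estimated. The rate is explicit, so no
perturbation argument is needed.
\item We retain the transcript-matching approach to privacy
of~\cite{ding2022,mql2026}, but sum the sensitivities before solving for them.
This replaces a matrix power series by one substitution.
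\item We deduce Theorems~2 and~3 of~\cite{mql2026} under their original
hypotheses (Corollaries~\ref{cor:convergence} and~\ref{cor:privacy}). The
matrices of~\cite{mql2026} appear only there, because those statements are
phrased in terms of them.
\end{enumerate}

\section{Problem Formulation and Preliminaries}
\label{sec:problem}

The setting is that of~\cite{mql2026}. Agents $1,\ldots,n$ seek a minimizer of
$\sum_i f_i$, where $f_i:\mathbb R^d\to\mathbb R$ is private to agent $i$. We
write $\|\cdot\|$ for the Euclidean norm and its induced matrix norm,
$\|Z\|_{L^2}:=(\mathbb E\|Z\|^2)^{1/2}$, and $\rho$ for the spectral radius.

\begin{assumption}\label{ass:function}
Every $f_i$ is $\mu$-strongly convex with an $L$-Lipschitz gradient, where
$0<\mu\le L$.
\end{assumption}

\begin{assumption}\label{ass:mixing}
The mixing matrix satisfies $W=W^{\rm T}$, $W\mathbf1=\mathbf1$, and
$\lambda:=\|W-\mathbf1\mathbf1^{\rm T}/n\|<1$.
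\end{assumption}

For a stepsize $\alpha>0$, put
\[
m:=\alpha\mu,\quad t:=\alpha L,\quad
c:=\frac{t+m}{2},\quad b:=\frac{t-m}{2}.
\]
Let $s=x-x'$ and $h=\alpha[\nabla f_i(x)-\nabla f_i(x')]$. The textbook
inequality $\|h\|^2+mt\|s\|^2\le(m+t)\langle h,s\rangle$
\cite[Theorem~2.1.12]{nesterov2004} becomes, on completing the square,
\begin{equation}\label{eq:sector}
\|h-cs\|\le b\|s\|.
\end{equation}
Since $1-c+b=1-m$, it follows that
\begin{equation}\label{eq:nonexpansive}
\|s-h\|\le\|s\|\qquad\text{if } t\le1.
\end{equation}
Both bounds also hold for vectors stacked over the agents.

\subsection{Differential Privacy}

\begin{definition}\label{def:adjacency}
Instances $\mathcal P$ and $\mathcal P'$ are adjacent at agent $i$ if their only
difference is that $f_i'-f_i$ is an affine function, whose gradient $a_i$
satisfies $\|a_i\|\le\delta_i$.
\end{definition}

\begin{definition}\label{def:dp}
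The transcript $\mathcal M$ of all transmitted messages is
$\epsilon$-differentially private for changes at agent $i$ if
\begin{equation}\label{eq:dp}
\Pr[\mathcal M(\mathcal P)\in\mathcal O]
\le e^{\epsilon}\Pr[\mathcal M(\mathcal P')\in\mathcal O]
\end{equation}
whenever $\mathcal P,\mathcal P'$ are adjacent at $i$ and $\mathcal O$ is
measurable.
\end{definition}

\section{Private Gradient Tracking with Local Updates}
\label{sec:algorithm}

\subsection{The Algorithm}

Stack the states $x_i^k$, trackers $y_i^k$, and gradients $\nabla f_i(x_i^k)$
into $x^k,y^k,g^k\in\mathbb R^{nd}$, on which $W$ acts as $W\otimes I_d$. Set
$W_k:=I$ for even $k$ (local updates) and $W_k:=W$ for odd $k$ (communication).
Algorithm~1 of~\cite{mql2026} starts from $x^0=0$, $y^0=g^0$ and iterates
\begin{equation}\label{eq:algorithm}
\begin{aligned}
x^{k+1}&=W_k(x^k+\xi^k)-\alpha y^k,\\
y^{k+1}&=W_k(y^k+\nu^k)+g^{k+1}-g^k.
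\end{aligned}
\end{equation}
For even $k$, $\xi^k=\nu^k=0$. For odd $k$, the coordinates of $\xi_i^k$ and
$\nu_i^k$ are centered Laplace variables of scales $d_{x,i}q_i^{k-1}$ and
$d_{y,i}q_i^{k-1}$, all mutually independent. Here $d_{x,i},d_{y,i}>0$ and
$0<q_i<1$, and we put $q:=\max_iq_i$. The transcript consists of the messages
$(x^k+\xi^k,\,y^k+\nu^k)$ for odd $k$.

\subsection{Tracking Relation and Limiting Point}

Summing the second line of~\eqref{eq:algorithm} over agents and iterations gives
\begin{equation}\label{eq:tracking}
\sum_iy_i^k=\sum_i\nabla f_i(x_i^k)+\sum_{\ell<k}\sum_i\nu_i^\ell .
\end{equation}
As $\|\nu^\ell\|_{L^2}=O(q^\ell)$, the last term converges almost surely and in
$L^2$ to some $\Delta_\nu$. By strong convexity, exactly one point
$x^\infty\in\mathbb R^d$ satisfies
\begin{equation}\label{eq:limit}
\sum_i\nabla f_i(x^\infty)=-\Delta_\nu .
\end{equation}

\section{Convergence Analysis}
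\label{sec:convergence}

Assumptions~\ref{ass:function} and~\ref{ass:mixing} are in force in this
section. Define
\[
\omega:=\lambda+t+\sqrt{t^2+t(1-\lambda^2)},
\]
and consider a rate $p$ with
\begin{equation}\label{eq:rate}
\max\{(1-m)^2,\ \omega,\ q^2\}<p<1.
\end{equation}
In particular, $c\le t<1$.

\subsection{Increments and a Two-Step Recursion}

Let
\[
s^k:=x^{k+1}-x^k,\quad h^k:=\alpha(g^{k+1}-g^k),\quad v^k:=\alpha y^k.
\]
We write $\doteq$ between two sequences whose difference has $L^2$ norm
$O(q^k)$. This relation is preserved by sums, index shifts, and multiplication
by bounded deterministic matrices. By~\eqref{eq:algorithm},
\begin{equation}\label{eq:one_step}
x^{k+1}\doteq W_kx^k-v^k,\qquad v^{k+1}\doteq W_kv^k+h^k.
\end{equation}

\begin{lemma}\label{lem:identity}
The trackers and increments satisfy
\begin{align}
v^{k+2}&\doteq Wv^k+W_{k+1}h^k+h^{k+1},\label{eq:v}\\
s^{k+2}&\doteq W(s^k-h^k)-h^{k+1}+(I-W_k^2)v^k.\label{eq:s}
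\end{align}
\end{lemma}

\begin{proof}
For either parity of $k$, $W_{k+1}W_k=W$ and $W_k+W_{k+1}=I+W$. Two applications
of~\eqref{eq:one_step} therefore give~\eqref{eq:v} and
\[
x^{k+2}\doteq Wx^k-(I+W)v^k-h^k.
\]
Since $s^k\doteq(W_k-I)x^k-v^k$ and $W_{k+2}=W_k$, we get
\begin{align*}
s^{k+2}-Ws^k\doteq{}&(I-W_k)\bigl[(I+W)v^k+h^k\bigr]\\
&-W_{k+1}h^k-h^{k+1}.
\end{align*}
The coefficient of $h^k$ is $-W$, and that of $v^k$ is $I-W_k^2$.
\end{proof}

\subsection{A Scalar Estimate}

For a horizon $K\ge2$ and a random sequence $z$, define
\[
N(z):=\Bigl(\sum_{k=0}^{K}p^{-k}\,\mathbb E\|z^k\|^2\Bigr)^{1/2},
\]
and let $N_{\rm o}(z)$ be the same expression over odd $k$ only. These are
finite for all our sequences, because the gradients are Lipschitz and the noise
has finite variance. Below, $O(1)$ means bounded independently of $K$. Since
$q^2<p$, the terms hidden by $\doteq$ have $N=O(1)$. Also, for $j=1,2$,
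\begin{equation}\label{eq:shift}
p^{j/2}N(z)\le
\Bigl(\sum_{k=0}^{K-j}p^{-k}\,\mathbb E\|z^{k+j}\|^2\Bigr)^{1/2}+O(1),
\end{equation}
where $O(1)$ accounts for the first $j$ terms of $z$. For $j=2$, the same holds
with $N_{\rm o}$ and a sum over odd $k$.

\begin{lemma}\label{lem:gain}
Under~\eqref{eq:rate}, there is $\beta>b$, independent of $K$, such that the
coordinates $\hat s,\hat h$ of $s,h$ along any unit eigenvector of
$W\otimes I_d$ satisfy
\begin{equation}\label{eq:gain}
\beta N(\hat s)\le N(\hat h-c\hat s)+O(1).
\end{equation}
\end{lemma}

\begin{proof}
Let $w$ be the eigenvalue, so that $w=1$ or $|w|\le\lambda$. In each of these
two cases we find constants $\gamma_1,\gamma_2\ge0$, not both zero, with
\begin{gather}
N(\hat s)\le\gamma_1N(\hat s-\hat h)+\gamma_2N(\hat h)+O(1),
\label{eq:split}\\
\gamma_1(1-m)+\gamma_2t<1.\label{eq:margin}
\end{gather}
This suffices. Indeed, writing $\hat h=c\hat s+(\hat h-c\hat s)$
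in~\eqref{eq:split} gives~\eqref{eq:gain} with
\[
\beta=\frac{1-\gamma_1(1-c)-\gamma_2c}{\gamma_1+\gamma_2},
\]
and~\eqref{eq:margin} says precisely that $\beta>b$. We keep the smaller of the
two values of $\beta$.

If $w=1$, then~\eqref{eq:one_step} gives $\hat s^k\doteq-\hat v^k$ and hence
$\hat s^{k+1}\doteq\hat s^k-\hat h^k$. By~\eqref{eq:shift}, we may take
$\gamma_1=p^{-1/2}$ and $\gamma_2=0$. Then~\eqref{eq:margin} holds because
$p>(1-m)^2$.

If $|w|\le\lambda$, apply~\eqref{eq:shift} to~\eqref{eq:v} for odd $k$ and
to~\eqref{eq:s} for all $k$. Using $p<1$, we obtain
\begin{align*}
pN_{\rm o}(\hat v)&\le|w|N_{\rm o}(\hat v)+\sqrt2\,N(\hat h)+O(1),\\
pN(\hat s)&\le\lambda N(\hat s-\hat h)+N(\hat h)\\
&\quad+(1-w^2)N_{\rm o}(\hat v)+O(1).
\end{align*}
The factor $\sqrt2$ comes from
$|\hat h^k+\hat h^{k+1}|^2\le2|\hat h^k|^2+2|\hat h^{k+1}|^2$, as the pairs
$\{k,k+1\}$ with $k$ odd are disjoint. Now
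\[
\frac{1-w^2}{p-|w|}=(1+|w|)\Bigl(1+\frac{1-p}{p-|w|}\Bigr)
\]
is at most its value $r$ at $|w|=\lambda$. Eliminating $N_{\rm o}(\hat v)$ thus
gives~\eqref{eq:split} with $\gamma_1=\lambda/p$ and
$\gamma_2=(1+\sqrt2\,r)/p$.

It remains to check~\eqref{eq:margin}. Squaring
$p-\lambda-t>\sqrt{t^2+t(1-\lambda^2)}$ and dividing by $p-\lambda$ gives
$p-\lambda>2t+tr$. As $1-p<2m$, we have $(1-p)/(p-\lambda)\le m/t$, and so
\[
tr\le(1+\lambda)(t+m)\le2(t+\lambda m),
\]
where the last step is $(1-\lambda)(t-m)\ge0$. Therefore
$\sqrt2\,tr\le\frac32tr\le tr+t+\lambda m$, and
\[
\lambda(1-m)+(1+\sqrt2\,r)t\le\lambda+2t+tr<p,
\]
which is~\eqref{eq:margin}.
\end{proof}

\subsection{Convergence in Mean Square}

\begin{theorem}\label{thm:convergence}
Under Assumptions~\ref{ass:function} and~\ref{ass:mixing}, for each $p$
satisfying~\eqref{eq:rate} there is $C_p<\infty$ such that
\[
\|x_i^k-x^\infty\|_{L^2}+\|y_i^k\|_{L^2}\le C_p\,p^{k/2}
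\]
for all agents $i$ and all $k\ge0$.
\end{theorem}

\begin{proof}
In an orthonormal eigenbasis of $W\otimes I_d$, $N(z)^2$ is the sum of the $nd$
numbers $N(\hat z)^2$. Lemma~\ref{lem:gain}, the triangle inequality in
$\mathbb R^{nd}$, and~\eqref{eq:sector} give
\[
\beta N(s)\le N(h-cs)+O(1)\le bN(s)+O(1).
\]
Since $\beta>b$, $N(s)$ is bounded in $K$, and so $\|s^k\|_{L^2}=O(p^{k/2})$.
Hence $x^k$ has a limit $x^\dagger$ in $L^2$, with
$\|x^k-x^\dagger\|_{L^2}=O(p^{k/2})$. For even $k$ we have exactly $v^k=-s^k$ and
$v^{k+1}=h^k-s^k$, so~\eqref{eq:nonexpansive} gives $\|y^k\|_{L^2}=O(p^{k/2})$
for all $k$.

Letting $k\to\infty$ through odd values in~\eqref{eq:algorithm} yields
$x^\dagger=Wx^\dagger$, so the $n$ blocks of $x^\dagger$ coincide. Letting
$k\to\infty$ in~\eqref{eq:tracking} shows that their common value
solves~\eqref{eq:limit}. It therefore equals $x^\infty$ almost surely.
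\end{proof}

The hypothesis in~\cite{mql2026} is stated through the matrix
$R(\alpha):=A(\lambda,\sigma)A(1,0)$, where $\sigma:=\|W-I\|$ and
\[
A(\lambda,\sigma):=
\begin{bmatrix}
\sqrt{1-2m+t^2}&t/\sqrt n&0\\
0&\lambda&\alpha\\
\sqrt n\,Lt&L(\sigma+t)&\lambda+t
\end{bmatrix}.
\]

\begin{corollary}[Theorem~2 of~\cite{mql2026}]\label{cor:convergence}
Let Assumptions~\ref{ass:function} and~\ref{ass:mixing} hold, with
$0<\alpha<2\mu/L^2$ and $\rho(R(\alpha))<1$. If
$\max\{\rho(R(\alpha)),q^2\}<p<1$, then for some $C_p<\infty$,
\[
\mathbb E\|x_i^k-x^\infty\|+\mathbb E\|y_i^k\|\le C_p\,p^{\lfloor k/2\rfloor}
\quad\text{for all } i,k.
\]
\end{corollary}

\begin{proof}
If $n\ge2$, then $W$ has an eigenvalue in $[-\lambda,\lambda]$, so
$\sigma\ge1-\lambda$. Multiplying out and dropping nonnegative terms gives,
entrywise,
\[
R(\alpha)\ge
\begin{bmatrix}
(1-m)^2&0&0\\
0&\lambda&\alpha(1+\lambda)\\
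0&L(1-\lambda)&\lambda+2t
\end{bmatrix}.
\]
Both $(1-m)^2$ and $\omega$ are eigenvalues of the right-hand side. The spectral
radius of a nonnegative matrix is nondecreasing in its entries
\cite[Sec.~8.1]{horn2013}, so~\eqref{eq:rate} holds. Now apply
Theorem~\ref{thm:convergence} and $\mathbb E\|Z\|\le\|Z\|_{L^2}$.

If $n=1$, only the case $w=1$ of Lemma~\ref{lem:gain} occurs. The proof of
Theorem~\ref{thm:convergence} then needs only $t<1$ and
$p>\max\{(1-m)^2,q^2\}$. These follow from $R_{33}\ge t$ and
$R_{11}\ge(1-m)^2$.
\end{proof}

\section{Differential-Privacy Analysis}
\label{sec:privacy}

Fix two instances adjacent at agent $i$, and put
\[
Q:=q_i^2,\qquad D:=Q^2-t(1+2Q).
\]
Note that $D>0$ forces $t<1$.

\subsection{Total Sensitivity Along a Transcript}

By~\eqref{eq:algorithm}, an agent's state and tracker at time $k$ are determined
by its own objective and the messages sent before $k$. Fix arbitrary values of
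the messages up to an odd time $K$ and use them in both instances. Only the
variables of agent $i$ can then differ. Denote the differences by
$\Delta x^k:=x_i^k-x_i'^k$ and $\Delta y^k:=y_i^k-y_i'^k$, and let
\[
X:=\sum_{k\le K,\ k\text{ odd}}\frac{\|\Delta x^k\|}{q_i^{k-1}},\qquad
Y:=\sum_{k\le K,\ k\text{ odd}}\frac{\|\Delta y^k\|}{q_i^{k-1}}.
\]

\begin{lemma}\label{lem:sensitivity}
If Assumption~\ref{ass:function} holds and $D>0$, then
\[
X\le\frac{\alpha\delta_iQ(1+Q)}{D},\qquad
Y\le\frac{\delta_iQ^2(1+t)}{D}.
\]
\end{lemma}

\begin{proof}
Let $\phi^k:=\nabla f_i(x_i^k)-\nabla f_i(x_i'^k)$, so that
$\|\phi^k\|\le L\|\Delta x^k\|$. The first update gives $\Delta x^1=\alpha a_i$
and $\Delta y^1=\phi^1-a_i$. For odd $k$, the shared messages and the offset
$a_i$ cancel, leaving $\Delta x^{k+1}=-\alpha\Delta y^k$ and
$\Delta y^{k+1}=\phi^{k+1}-\phi^k$. After the next local update,
\begin{align*}
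\Delta x^{k+2}&=(\Delta x^{k+1}-\alpha\phi^{k+1})+\alpha\phi^k,\\
\Delta y^{k+2}&=\phi^{k+2}-\phi^k.
\end{align*}
By~\eqref{eq:nonexpansive}, the term in parentheses has norm at most
$\alpha\|\Delta y^k\|$. Taking weighted sums of norms yields
\[
X\le\alpha\delta_i+\frac{\alpha Y+tX}{Q},\qquad
Y\le\delta_i+L\Bigl(1+\frac1Q\Bigr)X.
\]
Substituting the second inequality into the first gives
$DX\le\alpha\delta_iQ(1+Q)$. The bound on $Y$ follows because
$D+t(1+Q)^2=Q^2(1+t)$.
\end{proof}

\subsection{Privacy over an Infinite Horizon}

\begin{theorem}\label{thm:privacy}
If Assumption~\ref{ass:function} holds and $D>0$, then the transcript
of~\eqref{eq:algorithm} is $\epsilon_i^\ast$-differentially private for changes
at agent $i$, with
\[
\epsilon_i^\ast:=\frac{\sqrt d\,\delta_iQ}{D}
\left(\frac{\alpha(1+Q)}{d_{x,i}}+\frac{Q(1+t)}{d_{y,i}}\right).
\]
\end{theorem}

\begin{proof}
We use the standard argument for the Laplace mechanism~\cite{dwork2006}. The
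density of the messages up to time $K$ is a product of Laplace densities,
centered at the states and trackers that the earlier messages determine. Moving
the center of a Laplace density of scale $\tau$ by $u$ changes its logarithm by
at most $|u|/\tau$. Since $\|\cdot\|_1\le\sqrt d\,\|\cdot\|$ on $\mathbb R^d$,
the log-densities of the two instances differ at every point by at most
\[
\sqrt d\,\bigl(X/d_{x,i}+Y/d_{y,i}\bigr)\le\epsilon_i^\ast,
\]
by Lemma~\ref{lem:sensitivity}. Integration gives~\eqref{eq:dp} on the algebra
of events that depend on finitely many messages. The events
satisfying~\eqref{eq:dp} are closed under monotone limits, so by the monotone
class theorem they include all measurable events.
\end{proof}

The budget in~\cite{mql2026} is stated through
\[
B(\alpha):=\begin{bmatrix}t&\alpha(1+t)\\L(1+t)&t(1+t)\end{bmatrix}.
\]

\begin{corollary}[Theorem~3 of~\cite{mql2026}]\label{cor:privacy}
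If Assumption~\ref{ass:function} holds and $\rho(B(\alpha))<q_i^2<1$, then the
transcript is $\epsilon_i$-differentially private for changes at agent $i$, with
\[
\epsilon_i:=\sqrt d\,\delta_i
\begin{bmatrix}d_{x,i}^{-1}&d_{y,i}^{-1}\end{bmatrix}
\Bigl(I-\frac{B(\alpha)}{q_i^2}\Bigr)^{-1}
\begin{bmatrix}\alpha\\1+t\end{bmatrix}.
\]
\end{corollary}

\begin{proof}
The characteristic polynomial of $B(\alpha)$ has no root in $[Q,\infty)$, so
\[
0<\det(QI-B(\alpha))=D-t^2(1+Q).
\]
Thus Theorem~\ref{thm:privacy} applies. Inverting the $2\times2$ matrix gives
\[
\epsilon_i=\frac{\sqrt d\,\delta_iQ}{D-t^2(1+Q)}
\left(\frac{\alpha(1+Q+t)}{d_{x,i}}+\frac{Q(1+t)}{d_{y,i}}\right),
\]
which exceeds $\epsilon_i^\ast$.
\end{proof}

\subsection{Joint Parameter Conditions}

The inequality $\omega<1$ is equivalent to $t<(1-\lambda)/(3+\lambda)$, and
$D>0$ is equivalent to $Q>t+\sqrt{t^2+t}$. Geometric convergence and privacy
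therefore hold together whenever
\[
\begin{gathered}
0<\alpha L<\frac{1-\lambda}{3+\lambda},\\
\alpha L+\sqrt{\alpha L(1+\alpha L)}<q_i^2<1\quad(i=1,\ldots,n).
\end{gathered}
\]
The first line implies $\alpha L<1/3$, which makes the interval in the second
line nonempty. The restriction $\alpha<2\mu/L^2$ of~\cite{mql2026} was never
used.

\section{Conclusions}

We reproved the convergence and privacy theorems of~\cite{mql2026} by bounding
weighted sums of differences. Differences between successive iterates give
convergence, and differences between adjacent instances give privacy. The
resulting parameter conditions are explicit and are implied by the original
ones, and the rate and the budget are at least as good.

\begin{thebibliography}{10}

\bibitem{nedic2017}
A.~Nedi\'c, A.~Olshevsky, and W.~Shi, ``Achieving geometric convergence for
distributed optimization over time-varying graphs,'' \emph{SIAM J. Optim.},
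vol.~27, no.~4, pp.~2597--2633, 2017.

\bibitem{qu2018}
G.~Qu and N.~Li, ``Harnessing smoothness to accelerate distributed
optimization,'' \emph{IEEE Trans. Control Netw. Syst.}, vol.~5, no.~3,
pp.~1245--1260, 2018.

\bibitem{wang2026}
Z.~Wang and Y.~Wang, ``Local updates in distributed optimization: Provable
acceleration and topology effects,'' arXiv:2601.03442, 2026.

\bibitem{ding2022}
T.~Ding, S.~Zhu, J.~He, C.~Chen, and X.~Guan, ``Differentially private
distributed optimization via state and direction perturbation in multiagent
systems,'' \emph{IEEE Trans. Autom. Control}, vol.~67, no.~2, pp.~722--737,
2022.

\bibitem{mql2026}
M.~Maithripala, C.~Qiu, and Z.~Lin, ``Communication-efficient differentially
private gradient tracking for distributed optimization via local updates,''
arXiv:2610.04854, 2026.

\bibitem{hu2017}
B.~Hu and L.~Lessard, ``Control interpretations for first-order optimization
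methods,'' arXiv:1703.01670, 2017.

\bibitem{tian2026}
Q.~Tian, L.~Chai, and J.~Xu, ``Exact worst-case convergence rates of distributed
gradient tracking methods,'' arXiv:2607.23601, 2026.

\bibitem{nesterov2004}
Y.~Nesterov, \emph{Introductory Lectures on Convex Optimization: A Basic
Course}. Kluwer, 2004.

\bibitem{horn2013}
R.~A. Horn and C.~R. Johnson, \emph{Matrix Analysis}, 2nd~ed. Cambridge
University Press, 2013.

\bibitem{dwork2006}
C.~Dwork, F.~McSherry, K.~Nissim, and A.~Smith, ``Calibrating noise to
sensitivity in private data analysis,'' in \emph{Proc. Theory of Cryptography
Conf.}, 2006, pp.~265--284.

\end{thebibliography}

\end{document}
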